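# Deterministic Parallel Branch-and-Bound with Nearly Optimal Time and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first branch-and-bound search parallelizes well, but its priority queues can grow as large as the search itself. We show that the queues can be dropped at a polylogarithmic cost in time, provided that the parent and the children of a node can be generated from the node. Let $n$ be the number of nodes of a binary search tree whose bound is no worse than the optimum, and let $h$ be the height of the subtree they form. For $p$ processors, put $\ell=\log_2(2np)$. We give a deterministic algorithm that finds the optimum in $O((n/p+h)\ell^7)$ steps with $O(\ell^2)$ words per processor. If $p\ge C\ell^2$ for a suitable constant $C$, then $O(1)$ words per processor suffice, with a further factor of at most $O(\ell^2)$ in time. Every algorithm needs $\Omega(n/p+h)$ steps. The best previous small-memory parallel algorithm was randomized and exceeded this bound by a factor of more than $h$.

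## 1 Introduction

Branch-and-bound is the usual exact method for hard optimization problems in data mining. Morishita and Nakaya [9] use it to find the association rule with the largest $\chi^2$ value. They name each conjunction by a canonical list, so that any processor can continue the search from any node without a table of visited nodes. One large structure remains in their design: the distributed priority queue, which they move to disk when it outgrows main memory.

We ask whether this structure is needed. Can $p$ processors obtain nearly the speed-up of best-first search when each remembers only a few nodes?

### Branch-and-Bound Search

We are given the root of a binary tree whose nodes have distinct *keys*. Keys increase along every path from the root, and the task is to find the leaf with the smallest key. The key of an inner node is thus a lower bound for the solutions below it.

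Let $T^*$ consist of the nodes whose keys are at most that of the optimal leaf. Let $n$ be its size and $h$ its number of levels. Neither is known in advance. An algorithm must examine $T^*$, so it needs $\Omega(n/p+h)$ steps.

If the optimal key were known, depth-first search could traverse $T^*$ with almost no memory. The difficulty is to find that key without exploring much more than $T^*$.

### Motivating Example

**Example 1.1** Suppose that $T^*$ consists of $p$ long paths below a small complete binary tree, and that all keys on one path are smaller than all keys on the next. Visiting the nodes in key order takes about $ph$ steps, whereas $n/p+h=O(h)$. A fast search must therefore work out of order.

Now give every path node a second child, outside $T^*$. The search cannot tell that these children are useless until it has a bound on the optimum, so a queue collects about $ph$ of them. If we discard them and regenerate the queue from the root once per level, the running time is multiplied by $h$. ∎

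### Related Work

With large queues the problem is well understood. Karp and Zhang [8] give a randomized algorithm with time $O(n/p+h)$. Herley, Pietracaprina and Pucci [6] give a deterministic one with time $O(n/p+h\log^2(np))$ on an EREW PRAM. Both may store $\Omega(n/p)$ nodes per processor.

Karp, Saks and Wigderson [7] began the study of small memory. They reduce branch-and-bound on one processor to selecting the $n$-th smallest key while walking along the edges of the tree. Their algorithms take time $n\exp(O(\sqrt{\log n}))$, and the deterministic one uses $O(\log^{2.5}n)$ words. Borst, Dadush, Huiberts and Kashaev [3] reduce the expected time to $O(n\log^3 n)$ with $O(\log n)$ words, by an algorithm that depends on randomization. They also show that polylogarithmic memory forces $\Omega(n\log n/\log\log n)$ moves.

The closest work is by Pietracaprina, Pucci, Silvestri and Vandin [11], whose model we use. They traverse a tree in nearly optimal parallel time with $O(1)$ words per processor. For branch-and-bound in the same memory, they obtain a Las Vegas algorithm with time
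$$O\big((n/p+h\log p\log n)\,h\log^2 n\big).$$

### Overview

We replace the extra factor $h$ by a polylogarithmic one, and we remove the randomization. The machine model is stated in Section 2. In particular, a word holds a node, and the key, parent and children of a node are computable in constant time.

**Theorem 1.1** Let $\ell=\log_2(2np)$. A deterministic algorithm on $p$ processors finds the optimal leaf, without knowing $n$ or $h$, in
$$O\big((n/p+h)\,\ell^7\big)$$
steps with $O(\ell^2)$ words per processor. There is also a constant $C$ such that, if $p\ge C\ell^2$, the leaf can be found deterministically in $O((n\ell^2/p+h)\,\ell^7)$ steps with $O(1)$ words per processor.

The proof uses a sequential result that improves both the time and the memory of the deterministic algorithm in [7].

**Theorem 1.2** For $n\ge2$, one processor that only walks along edges can find the $n$-th smallest key deterministically, in $O(n\log^5 n)$ steps with $O(\log^2 n)$ words.

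Both algorithms are recursive. Losing a constant factor at every level of recursion would destroy the bounds, and each algorithm avoids this differently.

The sequential algorithm, in Section 3, uses almost every answer of a recursive call. It wastes only an $O(1/\log n)$ fraction of the recursive work at each level.

The parallel algorithm, in Section 4, recurses on *time*. It summarizes $t$ steps of progress by just two keys. To advance for time $t$, it advances for $t/2$, reduces the resulting fringe to $O(p)$ nodes, and advances from those for another $t/2$.

Several ideas come from earlier work. Testing a key by depth-first search and recursing below a known subtree are from [7], which also finds test keys by streaming selection [10]. Doubling the portion read from each list while halving the number of lists is familiar from selection in sorted columns [4]. Our measure of parallel progress, nodes divided by $p$ plus depth, follows the analysis of best-first search in [8].

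## 2 Preliminaries

### Trees and Machines

Every inner node has two children. The tree may be infinite, but $T^*$ is finite. We write $k(y)$ for the key of $y$.

A word holds a node, a key, or an integer of $O(\log(2np))$ bits. Given a node, a processor computes its key, its parent or either child in constant time. Depth-first search therefore needs $O(1)$ words.

The processors are synchronous. In one step, each performs $O(1)$ local operations and may send and receive one message of $O(1)$ words. Messages that collide at a destination are lost.

We use broadcasting, prefix sums, sorting and lookups in a distributed table, with $O(1)$ items per processor. We call these *collective operations*. By standard use of Batcher's network [2], each takes $O(\log^2(2p))$ steps and $O(1)$ words per processor, without collisions.

A *forest* consists of the subtrees of some nodes, its *roots*, none of which is a descendant of another. Depth in a forest is measured from these roots, which have depth $0$.

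Let $X$ be a finite subset of a forest that is closed under taking parents. The *fringe* of $X$ consists of the nodes outside $X$ that are roots or have a parent in $X$. If there are $r$ roots, the fringe has at most $|X|+r$ nodes. Every node outside $X$ lies in the subtree of exactly one fringe node.

**Proposition 2.1** ([11], Theorem 1) A deterministic algorithm traverses a binary tree with $N$ nodes and height $H$ in $O(N/p+H\log(2p))$ steps, using $O(1)$ words per processor. Each node is visited for the first time by exactly one processor.

### Streams of Keys

Let $\lambda\ge3$ be an integer parameter. All streams below consist of at most $2^{O(\lambda)}$ distinct keys.

**Proposition 2.2** (Greenwald and Khanna [5]; see also [1]) Let $1/(4\lambda)\le\varepsilon\le1/4$. A stream of $m$ keys can be summarized deterministically in $O(\varepsilon^{-1}\log(m+1))$ words. For any rank $r\in\{1,\dots,m\}$, the summary returns a stream key whose rank differs from $r$ by at most $\varepsilon m$. Each insertion or query takes $O(\lambda^2)$ time.

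The time bound stated here is much weaker than the known one. We need two consequences.

**Lemma 2.3** Consider a test that small keys pass and large keys fail. Suppose that $L$ passes, $U$ fails, and a stream of $m$ keys in $(L,U)$ is given. With $O(\lambda\log(m+1))$ words and $O(\log\lambda)$ tests and queries, we can shrink the interval so that $L$ still passes, $U$ still fails, and at most $m/\lambda$ stream keys lie in $(L,U)$.

**Proof:** Put $q=4\lambda$ and $\varepsilon=1/q$. For $1\le i\le q$, let $x_i$ be the answer for rank $\lceil im/q\rceil$. Put $x_0=L$ and $x_{q+1}=U$. Binary search finds an index $i$ such that $x_i$ passes and $x_{i+1}$ fails. At most $3m/q$ stream keys lie strictly between these two. ∎

**Lemma 2.4** Suppose that a nonempty set of keys is streamed to the processors, each key to one processor. With $O(\lambda)$ words per processor and $O(1)$ collective operations at the end, we can find a *splitter*: a member $x$ such that at least $1/8$ of the keys are $\le x$ and at least $1/8$ are $\ge x$.

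**Proof:** Each processor that receives keys uses Proposition 2.2 with $\varepsilon=1/4$. It reports a key with at least a quarter of its own keys on either side, counting that key itself. Take the median of the reports, weighted by the numbers of keys received. ∎

## 3 Selection on One Processor

In this section $\lambda=\lceil\log_2 n\rceil+3$.

### The Procedure

For a node $v$, a key $a$ and an integer $1\le b\le n$, the call $\mathrm{Select}(v,a,b)$ returns the $b$-th smallest key greater than $a$ in the subtree of $v$. It returns $\infty$ if there is no such key. We call $b$ the *budget*.

Let $g$ be the number of keys at most $a$ in this subtree. The initial call has $a=-\infty$, $b=n$ and $g=0$. Every call will have $g\le n$.

A key $x$ is *low* if fewer than $b$ keys of the subtree lie in $(a,x]$. A depth-first search that stops after $b$ such keys decides this in $O(g+b)$ steps.

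The call maintains an interval $(L,U)$, initially $(a,\infty)$. The end $L$ is low, and $U$ is either $\infty$ or not low. Once the interval contains no key of the subtree, $U$ is the answer.

The $g$ nodes with keys at most $a$ have a fringe of at most $g+1$ nodes. We call the subtrees of these fringe nodes *branches*. The branches stay fixed throughout the call. They are never stored; depth-first search finds them whenever they are needed.

A branch is *$z$-live* if it has at least $z$ keys in $(L,U)$. The procedure is as follows.

1. If $b<2\lambda^2$, find the successive keys by $b$ depth-first searches and return.

2. Let $B$ be the largest power of two not exceeding $b/(2\lambda^2)$. For $z=1,2,4,\dots,B$, perform the following *batch* as long as at least $B/z$ branches are $z$-live.
   - For each $z$-live branch, compute its *pivot*, the $z$-th smallest of its keys above $L$. If $z=1$, use depth-first search. Otherwise call $\mathrm{Select}(f,L,z)$, where $f$ is the root of the branch.
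   - Apply Lemma 2.3 to the stream of pivots, testing whether keys are low.

3. Apply Lemma 2.3 repeatedly to the stream of all keys of the subtree in $(L,U)$, until none remains. Return $U$.

Since the interval only shrinks, the following holds from the end of stage $z$ onward:
$$\text{fewer than } B/z \text{ branches are } z\text{-live}. \tag{1}$$

### Cost of One Call

**Lemma 3.1** A call with $b\ge2\lambda^2$ has the following properties.

- (a) The budgets of its recursive calls sum to at most $b(\lambda+1)/(\lambda-1)$.
- (b) It performs $O(\lambda^2)$ batches and computes $O(g+b)$ pivots.
- (c) Apart from its recursive calls, it takes $O(g\lambda^2\log\lambda+b\lambda^3)$ steps.

**Proof:** Call a pivot *accepted* if it is at most the new $L$ after its batch, and *rejected* if it is at least the new $U$. In each batch, at least a $1-1/\lambda$ fraction of the pivots are accepted or rejected. Give a pivot of stage $z$ the weight $z$.

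An accepted pivot moves $z$ new keys into $(a,L]$. Since $L$ stays low, the accepted pivots have total weight less than $b$.

A branch with a rejected pivot is never $z$-live again. For $z\ge2$, (1) shows that fewer than $2B/z$ branches are $z$-live when stage $z$ begins. The rejected pivots of that stage therefore weigh less than $2B$. There are at most $\lambda$ stages, so all rejected pivots with $z\ge2$ weigh at most $2B\lambda\le b/\lambda$.

The recursive budgets thus sum to at most $(b+b/\lambda)/(1-1/\lambda)$. This proves (a).

Every batch has weight at least $B>b/(4\lambda^2)$. By (a), there are $O(\lambda^2)$ batches and $O(b)$ pivots with $z\ge2$.

In a batch with $z=1$, at least a third of the pivots are accepted or at least a third are rejected. The first case moves at least $B/3$ keys into $(a,L]$, so it occurs $O(\lambda^2)$ times. The second shrinks the number of $1$-live branches by a constant factor, so it occurs $O(\lambda)$ times. This stage accepts fewer than $b$ pivots and rejects at most $g+1$. This proves (b).

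For (c), let $c_f$ be the number of keys of branch $f$ in $(L,U)$. To test whether $f$ is $z$-live, search its keys below $U$ and stop after seeing $z$ keys above $L$. Testing all branches costs
$$O\Big(g+b+\sum_f\min(c_f,z)\Big).$$
For $z=1$, the sum is at most $g+1$.

For $z\ge2$, assign each branch with $c_f\ge1$ to the largest power of two $j\le\min(c_f,z/2)$. Then $\min(c_f,z)\le2j$. By (1), fewer than $B/j$ branches are assigned to $j$. Hence the sum is at most $2B\lambda\le b$. After Step 2 no branch is $B$-live, and the same argument shows that at most $b$ keys remain in $(L,U)$.

The searches, tests and queries of one batch therefore cost $O((g+b)\log\lambda)$. All insertions in Step 2 cost $O((g+b)\lambda^2)$. Step 3 makes $O(\lambda)$ passes, each costing $O(g\log\lambda+b\lambda^2)$. Adding these bounds proves (c). ∎

### Total Time and Memory

**Proof of Theorem 1.2:** Correctness follows from the invariant on $(L,U)$, by induction on $b$. A call that ends in Step 1 costs $O((g+b)\lambda^2)$, which is within the bound of Lemma 3.1(c).

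Each recursive call reduces the budget by a factor of at least $2\lambda^2$, so there are $O(\lambda/\log\lambda)$ levels. By Lemma 3.1(a), the budgets at any one level sum to at most
$$n\left(\frac{\lambda+1}{\lambda-1}\right)^{O(\lambda/\log\lambda)}=O(n).$$

In one batch, the values of $g$ for the recursive calls count disjoint sets of keys in $(a,L]$. They therefore sum to less than $b$. By Lemma 3.1(b), the values of $g$ at any one level sum to $O(n\lambda^2)$. By Lemma 3.1(c), one level costs $O(n\lambda^4\log\lambda)$. The total is $O(n\lambda^5)$.

An active call stores $O(1)$ words and one summary. While it waits for a call with budget $z\ge2$, its summary covers fewer than $2B/z\le b/z$ pivots. It then occupies $O(\lambda\log(b/z))$ words. These logarithms telescope along the recursion stack, giving $O(\lambda^2)$ words. The innermost call also uses $O(\lambda^2)$ words.

Finally, every movement is part of a depth-first search or a return to its starting node. The processor therefore only needs to walk along edges. ∎

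## 4 Parallel Branch-and-Bound Search

Fix a power of two $t_0$ and put $\lambda=\lceil\log_2(pt_0)\rceil+3$. Below, $s$ and $t$ are powers of two not exceeding $t_0$. Every forest passed to the recursion has at most $8p$ roots, stored evenly among the processors. We identify such a forest with its set $R$ of roots.

### Boxes and Brackets

Define
$$\mathrm{Box}(R,x,t)=\{y\text{ in the forest }R:\ k(y)\le x,\ \mathrm{depth}(y)<t\}.$$
A key $x$ is *narrow* for $(R,t)$ if this box has fewer than $pt$ nodes. Otherwise it is *wide*.

**Lemma 4.1** In $O(t\lambda^4)$ steps and with $O(1)$ words per processor, we can decide whether $|\mathrm{Box}(R,x,t)|<2pt$. If it is, we can also count and enumerate the box and its fringe within these bounds. The enumeration consists of $O(t\lambda^2)$ rounds, each delivering $O(1)$ nodes per processor. It can be paused between rounds.

**Proof:** Place the roots at the leaves of a virtual complete binary tree with $O(p)$ leaves. Below them, keep the box and treat its fringe nodes as leaves. Represent a real node together with its depth and the index of its root.

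The only move that is not local is a move from the virtual tree to a root, which is a table lookup. Thus one step of Proposition 2.1 can be simulated in $O(\lambda^2)$ steps.

If the box has fewer than $2pt$ nodes, the whole tree has size $O(pt)$ and height $O(t+\lambda)$. The traversal then finishes in $O(t\lambda^2)$ simulated steps. Stop it at this deadline. If it has not finished, the box has at least $2pt$ nodes. Otherwise we have its exact size. ∎

A *bracket* for $(R,t)$ is a pair $\alpha<\omega$, where $\alpha$ is a key or $-\infty$ and $\omega$ is a key or $\infty$, with three properties.

- **(B1)** $|\mathrm{Box}(R,\alpha,t)|<pt$.
- **(B2)** Either $\omega=\infty$ or $|\mathrm{Box}(R,\omega,t)|\ge pt$.
- **(B3)** Every node $y$ of the forest with $\alpha<k(y)<\omega$ satisfies
$$|\mathrm{Box}(R,\alpha,t)|+p\cdot\mathrm{depth}(y)\ge pt.$$

A bracket need not determine the $pt$-th smallest key. It says that a node with key inside the bracket is either deep or preceded by many known nodes. This weaker statement is what adds up over consecutive periods of time.

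### Thinning the Fringe

The fringe of a box can be too large to store. The next lemma replaces it by $O(p)$ nodes.

**Lemma 4.2** Let $F$ be the fringe of a box $\mathrm{Box}(R,x,s)$ with fewer than $2ps$ nodes. In $O(s\lambda^6)$ steps and with $O(\lambda^2)$ words per processor, we can compute a value $V$ and a set $R'\subseteq F$ with $|R'|\le8p$ such that the following hold.

- (a) Either $V=\infty$, or $V$ is a key and $|\mathrm{Box}(F,V,s)|\ge ps$.
- (b) Let $Y$ be the set of nodes with keys less than $V$ in the subtrees of $F\setminus R'$. Then $|Y|=O(ps\lambda)$. Given $R$, $x$ and $V$, we can enumerate $Y$ in $O(s\lambda^4)$ steps, including $O(\lambda^2)$ processing time for each node.

**Proof:** We have $|F|\le2ps+8p\le16ps$. Start with $V=\infty$. Call $f\in F$ *$z$-heavy* if its subtree has at least $z$ keys less than the current $V$.

For $z=1,2,4,\dots,s$, repeat the following while more than $8ps/z$ nodes are $z$-heavy. For every $z$-heavy node, compute the $z$-th smallest key of its subtree by Theorem 1.2. Set $V$ to a splitter of these values, using Lemma 2.4. At the end, let $R'$ consist of the $s$-heavy nodes, so that $|R'|\le8p$.

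After each update, more than $ps/z$ subtrees have at least $z$ keys at most $V$. The $z$ smallest nodes of a subtree have depth less than $z\le s$ in it. This proves (a).

Each update decreases $V$, and at least $1/8$ of the $z$-heavy nodes cease to be $z$-heavy. At most $16ps/z$ nodes are $z$-heavy when stage $z$ begins. Hence each stage makes at most six updates.

It remains to list the $z$-heavy nodes without storing $F$. Feed the enumeration of $F$ into a chain of filters numbered $j=1,2,4,\dots,z$. Filter $j$ tests whether a node is $j$-heavy by a depth-first search of $O(j)$ steps. It passes the successful nodes to the next filter.

Each filter has a distributed buffer, filled by prefix sums. Whenever a buffer holds at least $p$ nodes, pause the earlier part of the chain and process $p$ of them, one per processor. At the end, empty the buffers in increasing order of $j$. Each buffer holds $O(p)$ nodes at all times.

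Filter $1$ receives at most $16ps$ nodes. For $j\ge2$, stage $j/2$ has already ended, so filter $j$ receives at most $16ps/j$ nodes. Thus filter $j$ runs at most $16s/j+1$ times, each time for $O(j+\lambda^2)$ steps. Including the enumeration of $F$, one pass costs $O(s\lambda^4)$ steps.

Use one more buffer for the calls to Theorem 1.2. It is processed at most $16s/z+1$ times, each time for $O(z\lambda^5)$ steps. An update therefore costs $O(s\lambda^5)$ steps. There are $O(\lambda)$ updates and counting passes, which gives the time bound. The buffers use $O(\lambda)$ words per processor, and the sequential calls use $O(\lambda^2)$.

For (b), run the whole chain with the final $V$. Each node of $F\setminus R'$ is discarded by exactly one filter $j$. Its subtree has fewer than $j$ keys below $V$, and the processor that discards it can list them. Each filter contributes $O(ps)$ nodes to $Y$ and spends $O(s\lambda^2)$ steps on processing them. ∎

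### Doubling the Time

The procedure $\mathrm{Bracket}(R,t)$ first defines a set $K$ of candidate keys. If $t=1$, these are the keys of the roots. If $t=2s$, it proceeds as follows.

1. Compute $(\alpha_1,\omega_1)=\mathrm{Bracket}(R,s)$. If $\omega_1$ is finite and $|\mathrm{Box}(R,\omega_1,s)|<pt$, let $X=\mathrm{Box}(R,\omega_1,s)$. Otherwise let $X=\mathrm{Box}(R,\alpha_1,s)$.

2. Apply Lemma 4.2 to the fringe $F$ of $X$, obtaining $V$, $R'$ and $Y$.

3. Compute $(\alpha_2,\omega_2)=\mathrm{Bracket}(R',s)$, and let $X'=\mathrm{Box}(R',\alpha_2,s)$.

4. Let $K$ consist of the keys of $X\cup Y\cup X'$, together with the finite values among $\omega_1,V,\omega_2$.

The procedure returns the largest narrow key $\alpha$ of $K$ and the smallest wide key $\omega$ of $K$. If there is no such key, it uses $-\infty$ or $\infty$, respectively. The sets $X,Y,X'$ and $K$ are represented implicitly.

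**Theorem 4.3** The procedure returns a bracket for $(R,t)$. It takes $O(t\lambda^7)$ steps and $O(\lambda^2)$ words per processor.

**Proof:** Properties (B1) and (B2) hold by construction. We prove (B3) by induction on $t$.

Let $Z=\mathrm{Box}(R,\alpha,t)$, and let $y$ satisfy $\alpha<k(y)<\omega$. No candidate lies between $\alpha$ and $\omega$. Therefore
$$k(y)\notin K,\quad\text{and every }x\in K\text{ with }x\le k(y)\text{ satisfies }x\le\alpha. \tag{2}$$
If $t=1$, then $y$ is not a root. Its depth is at least $1$, and (B3) follows.

Let $t=2s$. By (2), $y\notin X$, so $y$ lies in the subtree of a node $f\in F$. Put $d=\mathrm{depth}(f)$ and $e=\mathrm{depth}(y)-d$, with depths measured in $R$. We prove the two inequalities
$$|Z\cap X|+pd\ge ps, \tag{3}$$
$$|Z\setminus X|+pe\ge ps. \tag{4}$$
Their sum is (B3).

For (3), we may assume $d<s$. There are two cases.

- Suppose $\omega_1\le k(y)$. By (2), $\mathrm{Box}(R,\omega_1,s)\subseteq Z$. This box then has fewer than $pt$ nodes, so Step 1 chose it as $X$. By (B2) for the first call, it has at least $ps$ nodes.

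- Suppose $k(y)<\omega_1$. The set $X$ contains $\mathrm{Box}(R,\alpha_1,s)$, while $f\notin X$ and $d<s$. Hence $\alpha_1<k(f)\le k(y)<\omega_1$. Applying (B3) for the first call to $f$ gives
$$|\mathrm{Box}(R,\alpha_1,s)|+pd\ge ps.$$
All keys in this box are candidates smaller than $k(y)$. By (2), the box lies in $Z\cap X$.

For (4), we may assume $e<s$. Every node of $F$ has depth at most $s$ in $R$. Thus a node at depth less than $s$ below $F$ is outside $X$ and has depth less than $t$ in $R$.

If $V\le k(y)$, then (2) gives $\mathrm{Box}(F,V,s)\subseteq Z\setminus X$, and Lemma 4.2(a) proves (4). Otherwise $k(y)<V$. Since $y\notin Y$ by (2), we have $f\in R'$. There are again two cases.

- Suppose $\omega_2\le k(y)$. By (2), $\mathrm{Box}(R',\omega_2,s)\subseteq Z\setminus X$. This box has at least $ps$ nodes by (B2) for the second call.

- Suppose $k(y)<\omega_2$. Since $y\notin X'$ and $e<s$, we have $k(y)>\alpha_2$. Property (B3) for the second call gives $|X'|+pe\ge ps$. All keys of $X'$ are candidates smaller than $k(y)$, so (2) gives $X'\subseteq Z\setminus X$.

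This proves (B3).

To compute $\alpha$ and $\omega$, first test the at most three additional candidates from Step 4. Then repeatedly enumerate the other candidates in the current open interval, choose a splitter, and test it by Lemma 4.1. Each iteration removes at least $1/8$ of these candidates. Since $|K|=O(pt\lambda)$, there are $O(\lambda)$ iterations. Each takes $O(t\lambda^4)$ steps by Lemmas 4.1 and 4.2(b).

The running time therefore satisfies
$$\mathcal T(t)\le2\mathcal T(t/2)+O(t\lambda^6),\qquad \mathcal T(1)=O(\lambda^5).$$
Hence $\mathcal T(t)=O(t\lambda^7)$.

A suspended call stores only $R$, $R'$ and $O(1)$ keys and integers. This is $O(1)$ words per processor. There are $O(\lambda)$ suspended calls, and the active call uses $O(\lambda^2)$ words per processor. ∎

### Finding the Optimum

**Proof of Theorem 1.1:** Let $R$ contain just the root of the tree. For $t_0=1,2,4,\dots$, compute a bracket $(\alpha,\omega)$ for $(R,t_0)$. Enumerate $Z=\mathrm{Box}(R,\alpha,t_0)$ and its fringe.

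If $Z$ contains a leaf of the original tree, take the one with the smallest key. Output it if every fringe node has a larger key. Any output is optimal, because every leaf outside $Z$ lies in the subtree of a fringe node.

We claim that the algorithm stops as soon as $t_0>n/p+h$. Let $y^*$ be the optimal leaf.

If $\omega\le k(y^*)$, then (B2) gives $n\ge pt_0$. If $\alpha<k(y^*)<\omega$, then $Z\subseteq T^*$, and (B3) gives $n+ph\ge pt_0$. Both are impossible, so $k(y^*)\le\alpha$.

Since $h<t_0$, it follows that $T^*\subseteq Z$. Every fringe node is then outside $T^*$, and the algorithm outputs $y^*$.

The last value of $t_0$ is at most $2(n/p+h)\le4n$, so $\lambda=O(\ell)$ throughout. Summing Theorem 4.3 over the values of $t_0$ proves the first assertion.

For the second assertion, divide the processors at each stage into groups of $c\lambda^2$, where $c$ is a sufficiently large constant. Each group simulates one processor of the first algorithm. One member executes the program, and each member stores $O(1)$ words of the simulated memory. A memory access is a request and a reply within the group. Performing these accesses and the simulated messages in separate steps gives constant slowdown and introduces no collisions.

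Stages are independent, so the grouping may change between them. For $t_0\le4n$ and sufficiently large $C$, the number of groups is at least one and is $\Omega(p/\ell^2)$. The argument above shows that the search ends with $t_0\le4n$ and $t_0=O(n\ell^2/p+h)$. Theorem 4.3 gives the stated time. ∎

### Correlated Association Rules

We return to the search tree of Morishita and Nakaya [9]. Its nodes are conjunctions. The canonical list of a conjunction determines its children and, by undoing the last rewriting operation, its parent.

Each node $v$ has a prefix of tests shared by all its descendants. Suppose that $P$ positive and $Q$ negative records satisfy this prefix. Theorem 3.2 of [9] bounds every $\chi^2$ value in the subtree by
$$u(v)=\max\{\chi^2(P,P),\ \chi^2(Q,0)\}.$$
Here $\chi^2(x,y)$ is the value of a rule covering $x$ records, of which $y$ are positive. The two terms increase with $P$ and $Q$, respectively. Neither count increases from parent to child, so neither does $u$.

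Call a conjunction *necessary* if its bound is at least the optimal $\chi^2$ value. Let $m$ count the necessary conjunctions and their children. Let $D$ be the largest depth of a necessary conjunction, and let $\Delta$ be the largest number of children.

**Corollary 4.4** Suppose that a word holds $O(1)$ conjunctions and numbers, and that a step may evaluate or rewrite one conjunction. Then $p$ processors can find a conjunction of maximum $\chi^2$ value deterministically in
$$O\Big(\big(m/p+(D+1)\log(\Delta+2)\big)\log^7(2mp)\Big)$$
steps. Apart from read-only access to the records, each uses $O(\log^2(2mp))$ words.

**Proof:** Replace each conjunction $v$ by a balanced binary tree. Its ends lead to the children of $v$ and to one new leaf, whose value is the $\chi^2$ value of $v$. Give its inner nodes the value $u(v)$.

Order all nodes by decreasing value, then by increasing depth, and then by name. This gives distinct keys that increase along every path. The optimal leaf represents an optimal conjunction.

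Every node of $T^*$ belongs to the replacement of a necessary conjunction. Hence $n=O(m)$ and $h=O((D+1)\log(\Delta+2))$. Apply Theorem 1.1. ∎

## 5 Conclusion

When nodes can generate their parents and children, deterministic branch-and-bound runs within a polylogarithmic factor of the optimal parallel time using polylogarithmic memory per processor. With at least $C\ell^2$ processors, constant memory per processor is enough. Up to such factors, searching for an unknown optimum costs no more time or memory than traversing $T^*$ with the optimum given in advance.

The bounds are in terms of the necessary search tree, which can be exponentially large for an NP-hard problem. We have neither optimized the logarithmic exponents nor tested the algorithm experimentally. Two questions remain: how small the overhead can be, and whether constant memory per processor suffices for nearly optimal time when $p$ is much smaller than $\log^2 n$.
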